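# Generalized Hypertree Decompositions with Bounded Multi-Intersection: A Doubly Exponential Lower Bound under ETH and Its Exact Base

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that any $c$ edges of a hypergraph $H$ of size $n$ share at most $i$ vertices. Fischl, Gottlob and Pichler showed that, for constant $c$, $i$ and $k$, one can check in polynomial time whether the generalized hypertree width of $H$ is at most $k$. The degree of their polynomial is exponential in $c$, with base $k$. We determine how far this base can be lowered.

Assuming the Exponential Time Hypothesis (ETH), for every fixed $k\ge4$ there is no algorithm with running time $2^{o(i(k-2)^c)}n^{O(1)}$, even when $i=\Theta(c^2)$. We complement this with an algorithm that runs in time $2^{O(i^2c(k-2)^c)}n^{O(1)}$. Thus, up to factors polynomial in $c$ and $i$ in the exponent, the optimal base is $k-2$. For $k\in\{2,3\}$, the algorithm runs in time $2^{(c+i)^{O(1)}}n^{O(1)}$.

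It also follows, under ETH and for $k\ge4$, that the known tractable case of constant $c$ and $i=O(\log n)$ cannot be relaxed in either parameter while keeping the other.

## 1 Introduction and Background

**Research Challenges Tackled.** Conjunctive queries and constraint satisfaction problems can be solved efficiently once a generalized hypertree decomposition (GHD) of small width is available [10]. We study the cost of finding one. For a fixed integer $k\ge2$, the problem is the following.

> **Check(GHD, $k$)**
> **input:** a hypergraph $H$;
> **output:** a GHD of $H$ of width at most $k$, or "no" if there is none.

This problem is NP-hard for $k\ge3$ [11] and for $k=2$ [7]. Call $H$ a *$(c,i)$-hypergraph* if any $c$ distinct edges have at most $i$ common vertices. Fischl, Gottlob and Pichler [7] proved tractability when $c$ and $i$ are constant, which they call the *bounded multi-intersection property* (BMIP). Their proof extends to constant $c$ and $i=O(\log n)$, the *LogBMIP*.

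Their algorithm adds up to $|E(H)|^{1+(c-1)k^{c-1}}\cdot2^{ik^{c-1}}$ subedges to $H$ and then computes a hypertree decomposition. For fixed $k$, the resulting time bound is

$$n^{O(ck^c)}\cdot2^{O(ik^c)}. \tag{1}$$

This is doubly exponential in $c$, although the problem lies in NP. The term $k^c$ arises from expanding an intersection of unions by distributivity, so one might expect a better method to avoid it.

> **Research Challenge 1:** Is a doubly exponential dependence on $c$ necessary at fixed width? If so, what is the smallest possible base?

> **Research Challenge 2:** Does tractability extend beyond the LogBMIP, to slowly growing $c$ or to superlogarithmic $i$?

**Background and Related Work.** Multi-intersections are small in many benchmark instances [6]. Gottlob, Lanzinger, Pichler and Razgon [9] recast the algorithm of [7] as a search over candidate bags and showed fixed-parameter tractability in $i$ when $k$ and $c$ are fixed. They also extended tractability under the BMIP to fractional hypertree width [8]. The degree of the polynomial in these results depends on $c$.

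When $k$ is a parameter, there is a fixed-parameter approximation algorithm for $c=2$ [14], and an exact fixed-parameter algorithm when rank and degree are parameters too [15]. We know of no earlier lower bound in terms of $c$. Nor do we know of an earlier exact algorithm for $(c,i)$-hypergraphs whose polynomial factor has degree independent of $c$.

**Main Results.** Throughout, $k$ is fixed, and constants in asymptotic notation may depend on it. Section 3 shows that the double exponential is necessary from width four onwards.

> **Main Result 1:** Assume ETH and let $k\ge4$. Check(GHD, $k$) on $(c,i)$-hypergraphs cannot be solved in time $2^{o(i(k-2)^c)}n^{O(1)}$. Nor can it be solved in time $n^{(c+i)^{O(1)}b^c}$ for any constant $1\le b<k-2$. Both statements hold already for $i=\Theta(c^2)$.

In our reduction, $k-2$ edges of each cover test one half of a truth assignment. One further edge holds the other half, and the last records which clause is being tested. Section 4 shows that this loss of two edges is unavoidable.

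> **Main Result 2:** Check(GHD, $k$) on $(c,i)$-hypergraphs can be solved in time $2^{O(i^2c(k-2)^c)}n^{O(1)}$ for $k\ge4$, and in time $2^{(c+i)^{O(1)}}n^{O(1)}$ for $k\in\{2,3\}$. For every $k\ge2$, it can also be solved in time $2^{O(ik^c)}n^{O(1)}$.

The last bound replaces the first factor of (1) by a polynomial independent of $c$.

The two results separate widths three and four. When $c$ and $i$ are polylogarithmic in $n$, width three can be checked in quasi-polynomial time. Under ETH, width four cannot be checked even in time $2^{n^{o(1)}}$. We also answer the second challenge.

> **Main Result 3:** Assume ETH and let $k\ge4$. Check(GHD, $k$) has no polynomial-time algorithm for $i=\lceil\log n\rceil$ and any $c(n)\to\infty$, nor for $c=2$ and any $i(n)=\omega(\log n)$. Here the bounds are non-decreasing functions computable in time polynomial in $n$.

## 2 Preliminaries

### 2.1 Hypergraphs

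A hypergraph $H=(V,E)$ has non-empty edges and no isolated vertices. Its *size* is $n=|V|+|E|$. We always assume $c\ge2$ and $i\ge1$, and algorithms receive $c$ and $i$ along with $H$. Logarithms are binary unless a base is shown.

The *primal graph* $G$ joins two vertices if some edge of $H$ contains both. Paths, connected sets and components refer to $G$. For $C\subseteq V$, we write $N(C)$ for the set of neighbours of $C$ outside $C$, and $N[C]=C\cup N(C)$.

A *$p$-union* is a union of at most $p$ edges of $H$, possibly none. A *cover* of $X\subseteq V$ is a set $\lambda$ of at most $k$ edges with $X\subseteq\bigcup\lambda$.

### 2.2 Tree Decompositions and GHDs

A *tree decomposition* of $H$ is a tree with a *bag* $B_u\subseteq V$ at each node $u$. Every edge of $H$ must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. The *adhesion* of a tree edge $uw$ is $B_u\cap B_w$.

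A *GHD of width at most $k$* is a tree decomposition together with a cover of every bag. We write $\mathit{ghw}(H)\le k$ if one exists. We use three standard facts.

**Lemma 2.1.** *Every tree decomposition has the following properties.*

1. *The nodes whose bags meet a given connected set form a subtree.*
2. *The graph that joins two vertices whenever they share a bag is chordal, and each of its cliques lies in a bag.*
3. *If $C$ is a component of $G-B_u$, and $u'$ is the node nearest to $u$ whose bag meets $C$, then $N(C)\subseteq B_{u'}$.*

For (3), observe that a vertex of $N(C)$ lies in $B_u$ and in a bag meeting $C$. By (1), the tree path between these two bags passes through $u'$.

### 2.3 The Exponential Time Hypothesis

By the Sparsification Lemma [12], ETH implies that, for some $\delta>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$. We use ETH only in this form.

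## 3 A Doubly Exponential Lower Bound

In this section, $k\ge4$ and $q=k-2$.

The layout of the reduction comes from [11] and [7]. A truth assignment is carried along a path between two cliques, and a control set forces the clauses to be tested. The large edges of those reductions overlap almost completely. We use pseudorandom partitions into $q$ parts instead, so that the instance can be exponentially large in $c$ while multi-intersections remain small.

Our first tool forces two vertices into a common bag. It adapts the common-neighbour argument for treewidth (see [4]).

**Lemma 3.1.** *Let $H_0$ be a hypergraph with a set of vertex pairs, called links. Obtain $H$ by adding, for every link $\{v,w\}$, $k+1$ new vertices $x$, each with edges $\{v,x\}$ and $\{x,w\}$. Then $\mathit{ghw}(H)\le k$ if and only if $H_0$ has a GHD of width at most $k$ in which every link lies in a bag.*

*Proof.* Given such a GHD of $H_0$, attach a leaf $\{v,x,w\}$ for each new vertex $x$ to a bag containing its link. Two edges cover this leaf.

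Conversely, take a GHD of $H$ of width at most $k$. Suppose that the subtrees of two linked vertices $v,w$ are disjoint. The subtrees of their $k+1$ new common neighbours meet both, so some bag contains all these neighbours. No edge contains two of them, a contradiction. Hence every link lies in a bag. Delete the new vertices from the bags, and replace each new edge $\{v,x\}$ in a cover by an edge of $H_0$ containing $v$. ∎

The second tool supplies the partitions.

**Lemma 3.2.** *There is a constant $\kappa_0$ with the following property. Let $i\ge\kappa_0c^2$ and $N=\lfloor iq^{c-1}/30\rfloor$. Let $O$ and $W$ be sets with $|O|\le N$ and $|W|\le5N$, and let $Z_0,Z_+,Z_-\subseteq W$ each have size $N$. In time $N^{O(c)}$, one can compute colourings $\chi_o:W\to\{1,\dots,q\}$, for $o\in O$, such that:*

- **(χ1)** *if a colour $\alpha_o$ is prescribed for each of $c-1$ distinct indices $o$, then at most $i$ points $w\in W$ satisfy all the equations $\chi_o(w)=\alpha_o$;*
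- **(χ2)** *if colours are prescribed for at most $k$ distinct indices, then each of $Z_0,Z_+,Z_-$ contains a point that satisfies all the equations.*

*Proof.* Choose all colours independently and uniformly. For one prescription in (χ1), the number of matching points is binomial with mean $\mu\le5N/q^{c-1}\le i/6$. It reaches $i$ with probability at most $(\mathrm e\mu/i)^i\le2^{-i}$.

There are at most $(qN)^{c-1}\le(iq^c)^c$ such prescriptions. The logarithm of this number is at most

$$c\log i+c^2\log q\le\frac{2i}{\sqrt{\kappa_0}}+\frac{i\log q}{\kappa_0}\le i-2$$

when $\kappa_0$ is large. The failure probabilities for (χ1) therefore sum to at most $1/4$. Those for (χ2) sum to at most $3(qN+1)^k(1-q^{-k})^N$. This is also at most $1/4$ when $\kappa_0$, and hence $N$, is large.

Now apply the method of conditional probabilities [1]. Fix the values $\chi_o(w)$ one at a time, never increasing the conditional expected number of failures. There are $N^{O(c)}$ failure events. Different points remain independent under the conditioning, so each conditional probability can be computed exactly in polynomial time by dynamic programming over $W$. ∎

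**Theorem 3.3.** *For every $k\ge4$, there is an integer $\kappa$ with the following property. Let $i\ge\kappa c^2$ and $L=i(k-2)^c$. Given a 3-CNF formula $\varphi$ with at most $L/\kappa$ clauses, one can construct, in deterministic time $2^{O(\log^2L)}$, a $(c,i)$-hypergraph $H$ of size $L^{O(1)}$ such that $\mathit{ghw}(H)\le k$ if and only if $\varphi$ is satisfiable.*

*Proof.*

**Notation.** Let $\varphi$ have $M\ge1$ clauses. For every variable $x$, introduce a variable $\bar x$, replace each literal $\neg x$ by $\bar x$, and then add the clause $\neg x\vee\neg\bar x$. This preserves satisfiability. Each clause now has a *sign* $\sigma\in\{+,-\}$ shared by all its literals.

Number the clauses $D_2,\dots,D_{m-1}$, with the positive ones first. The formula is satisfiable exactly when one can choose a literal occurrence from each clause so that no two chosen occurrences are complementary.

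Add a positive *dummy* clause $D_1$ and a negative dummy clause $D_m$, each with one dummy occurrence. Let $O$ be the set of all occurrences, and define $N$ as in Lemma 3.2. For sufficiently large $\kappa\ge\kappa_0$, we have $m\le|O|\le11M\le N$.

**Problem reduction.** We first construct a hypergraph $H_0$ with links. Its vertices are:

- three disjoint sets $Z_0,Z_+,Z_-$ of size $N$;
- a control set $S=\{s_1,\dots,s_m\}$;
- a vertex $y_o$ for each non-dummy occurrence $o$, forming sets $Y_+$ and $Y_-$ according to sign;
- *track vertices* $t_0,\dots,t_m$.

Put $A=Z_0\cup Z_+\cup Z_-\cup S$ and $W=A\cup Y_+\cup Y_-$. Then $|W|\le5N$, and we take colourings from Lemma 3.2. For an occurrence $o$ in a clause $D_j$ of sign $\sigma$, let

$$W_o=Z_0\cup Z_\sigma\cup(S\setminus\{s_j\})\cup(Y_\sigma\setminus\{y_o\}).$$

If $o$ is a dummy, nothing is removed from $Y_\sigma$. The edges of $H_0$ are

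$$\begin{aligned}
e_{o,\alpha}&=\{w\in W_o:\chi_o(w)=\alpha\} &&(o\in O,\ 1\le\alpha\le q),\\
f_\sigma&=Z_\sigma\cup Y_\sigma &&(\sigma\in\{+,-\}),\\
g_j&=\{t_{j-1},t_j,s_j\} &&(1\le j\le m).
\end{aligned}$$

Link each vertex of $A$ to every other vertex. Link $t_0$ to all of $Y_+$, and $t_m$ to all of $Y_-$. Finally, link $y_o$ to $y_{o'}$ whenever $o$ and $o'$ are complementary.

Let $H$ be the hypergraph given by Lemma 3.1. Its size is $L^{O(1)}$. Since $c=O(\log L)$, the construction takes time $2^{O(\log^2L)}$.

**Multi-intersections.** Consider $c$ distinct edges of $H$ with a common vertex. If one of them is an edge $g_j$ or comes from a link, they share at most $3\le i$ vertices. Otherwise, note that $f_+$ and $f_-$ are disjoint, as are any two edges $e_{o,\alpha}$ with the same $o$. Our edges thus include $c-1$ edges $e_{o,\alpha}$ with distinct indices $o$. By (χ1), they share at most $i$ vertices.

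**Proof of the "if"-direction.** Choose pairwise non-complementary occurrences $o_j\in D_j$, taking the dummy occurrences for $j=1,m$. Let $Y^\circ$ consist of the vertices $y_o$ whose occurrences were not chosen. Take a path with bags

$$B_j=A\cup\{t_{j-1},t_j\}\cup Y^\circ\qquad(1\le j\le m),$$

and add $Y_+$ to $B_1$ and $Y_-$ to $B_m$.

Every vertex occurs in an interval of bags. The edge $g_j$ lies in $B_j$, and every other edge of $H_0$ lies in $B_1$ or $B_m$. Of two complementary occurrences, at least one was not chosen, so their link lies in $B_1$ or $B_m$. The other links lie in bags by construction.

If $D_j$ has sign $\sigma$, then $B_j$ is covered by the $k$ edges

$$e_{o_j,1},\dots,e_{o_j,q},\ f_{-\sigma},\ g_j.$$

Lemma 3.1 gives $\mathit{ghw}(H)\le k$.

**Proof of the "only if"-direction.** Take a GHD of $H_0$ of width at most $k$ in which every link lies in a bag. Let $G'$ be its chordal graph from Lemma 2.1(2).

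**Claim A.** *Let $Q$ be a clique of $G'$ that contains a track vertex. There are $j$ and $o\in D_j$ such that all track vertices of $Q$ belong to $\{t_{j-1},t_j\}$ and, if $o$ is not a dummy, $y_o\notin Q$.*

*Proof of Claim A.* The set $Q\cup A$ is a clique, so it has a cover $\lambda$. This cover contains an edge $g_l$, since no other edges contain track vertices.

Suppose that, for every occurrence $o$ represented in $\lambda$, some edge $e_{o,\alpha_o}$ is missing from $\lambda$. By (χ2), a point of $Z_0$ has all these colours $\alpha_o$, and $\lambda$ does not cover it. Hence $\lambda$ contains all $q$ edges of some occurrence $o$. Let its clause be $D_j$, of sign $\sigma$.

The $q+1$ edges identified so far avoid $Z_{-\sigma}$. The one remaining edge must contain all of $Z_{-\sigma}$. By (χ2) and $q\ge2$, it is $f_{-\sigma}$. Now only $g_l$ can cover $s_j$, so $l=j$. This cover contains no other track vertices, and it does not contain $y_o$. ⋄

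By Claim A, $t_0,\dots,t_m$ is an induced path in $G'$. As $G'$ is chordal, the neighbours on this path of any other vertex form an interval.

For $1<j<m$, Claim A shows that $\{t_{j-1},t_j\}\cup\{y_o:o\in D_j\}$ is not a clique. Its vertices $y_o$ are pairwise adjacent, because they lie in one edge $f_\sigma$. We can therefore choose $o_j\in D_j$ such that $y_{o_j}$ is non-adjacent to at least one of $t_{j-1},t_j$.

**Claim B.** *No two chosen occurrences are complementary.*

*Proof of Claim B.* Let $D_j$ be positive and $D_l$ negative, so $j<l$. Since $y_{o_j}$ is adjacent to $t_0$, its neighbours on the track are $t_0,\dots,t_a$ for some $a<j$. Similarly, those of $y_{o_l}$ are $t_b,\dots,t_m$ for some $b\ge l$. If the two occurrences were complementary, then

$$y_{o_j},\,t_a,\,t_{a+1},\dots,t_b,\,y_{o_l}$$

would be a chordless cycle of length at least four. ⋄

Claim B shows that $\varphi$ is satisfiable. ∎

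**Corollary 3.4.** *Assume ETH and let $k\ge4$. On $(c,i)$-hypergraphs with $i=\kappa c^2$, Check(GHD, $k$) cannot be solved in time $2^{o(i(k-2)^c)}n^{O(1)}$, nor in time $n^{(c+i)^{O(1)}b^c}$ for a constant $1\le b<k-2$. For $c=O(\log n)$ and $i=O(\log^2n)$, it cannot be solved in time $2^{n^{o(1)}}$.*

*Proof.* Given $M$ clauses, choose the least $c\ge2$ with $c^2q^c\ge M$, and apply Theorem 3.3 with $i=\kappa c^2$. Then $iq^c=O(M)$, $c=O(\log M)$ and $M\le n\le M^{O(1)}$. Moreover, $b^c=O(M^{\log_qb})$. Each of the three running times would be $2^{o(M)}$. ∎

For functions $c(\cdot)$ and $i(\cdot)$, let $\mathcal H(c,i)$ contain, for every $n$, the $(c(n),i(n))$-hypergraphs of size $n$. We assume that the functions are non-decreasing and computable in time polynomial in $n$.

**Corollary 3.5.** *Assume ETH and let $k\ge4$. Suppose that $i(n)\ge\kappa c(n)^2$ for large $n$ and that*

$$i(n)(k-2)^{c(n)}=\omega(\log n).$$

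*Then Check(GHD, $k$) has no polynomial-time algorithm on $\mathcal H(c,i)$.*

*Proof.* Fix $\varepsilon>0$. Given $M$ clauses, put $n_0=2^{\lceil\varepsilon M\rceil}$, $c_0=c(n_0)$ and $i_0=i(n_0)$. For large $M$, we have $i_0q^{c_0}\ge\kappa M$.

If $c_0^2q^{c_0}\ge M$, choose $c'$ and $i'$ as in the proof of Corollary 3.4. Otherwise, put $c'=c_0$ and $i'=\lceil\kappa M/q^{c_0}\rceil$. In both cases,

$$c'\le c_0,\qquad\kappa c'^2\le i'\le i_0,\qquad\kappa M\le i'q^{c'}=O(M).$$

Apply Theorem 3.3 with $c',i'$. Add singleton edges on new vertices until the size is at least $n_0$. This preserves the answer and gives a member of $\mathcal H(c,i)$.

A polynomial-time algorithm would now decide satisfiability in time $2^{O(\varepsilon M)}$. For small $\varepsilon$, this contradicts ETH. ∎

Main Result 3 follows. The case $c=2$ is immediate. For $i=\lceil\log n\rceil$, apply the corollary to the subclass obtained by replacing $c$ with $\max\{2,\min\{c,\lfloor\sqrt{i/\kappa}\rfloor\}\}$.

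## 4 Computing GHDs with the Optimal Base

In this section, $k\ge2$ and $H$ is a $(c,i)$-hypergraph. We prove the following.

**Theorem 4.1.** *Check(GHD, $k$) on $(c,i)$-hypergraphs can be solved in time $2^{O(\tau)}n^{O(1)}$, where*

$$\tau=\begin{cases}\min\{ik^c,\ i^2c(k-2)^c\}&\text{if }k\ge4,\\ \min\{ik^c,\ ic^3(i+c)\}&\text{if }k\in\{2,3\}.\end{cases}$$

The algorithm lists separators, builds candidate bags from them, and searches among those bags. The base $k-2$ comes from Lemma 4.6.

### 4.1 Two Counting Lemmas

The first lemma is the counting argument of Kővári, Sós and Turán [13].

**Lemma 4.2.** *Let $p\ge1$ be an integer and let $W\subseteq V$ with $|W|>4ip^c$. Fewer than $pc^2$ edges contain at least $|W|/p$ vertices of $W$.*

*Proof.* Suppose there are $pc^2$ such edges. On average, a vertex of $W$ lies in at least $c^2$ of them. Count the pairs consisting of a vertex of $W$ and $c$ of these edges containing it. Convexity gives $|W|\binom{c^2}{c}\le i\binom{pc^2}{c}$. Hence

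$$|W|\le i\left(\frac{pc^2}{c^2-c}\right)^c\le4ip^c,$$

a contradiction. ∎

The sequences in the next lemma are the semi-ladders of [5]. We need an explicit bound on their length.

**Lemma 4.3.** *There is a bound $h^*=O(ik^c)$ with the following property. If vertices $v_1,\dots,v_t$ and $k$-unions $S_1,\dots,S_t$ satisfy $v_j\notin S_j$ for all $j$, and $v_h\in S_j$ for all $h<j$, then $t\le h^*$.*

*Proof.* We derive a bound $h_p$ for $p$-unions, starting with $h_0=1$. The vertices in the sequence are distinct. If there are more than $4ip^c+1$, let $W$ consist of the first $4ip^c+1$.

Every later union contains $W$, so one of its edges contains at least $|W|/p$ vertices of $W$. Group the later indices by such an edge. Lemma 4.2 gives fewer than $pc^2$ groups. The edge of a group contains no $v_j$ of that group, so deleting it leaves a sequence of $(p-1)$-unions with the same property. We may thus take

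$$h_p=4ip^c+1+pc^2h_{p-1}.$$

This gives $h_1=O(i+c^2)$ and $h_p=O(ip^c)$ for $2\le p\le k$. Put $h^*=h_k$. ∎

### 4.2 Closed Sets and Saturated GHDs

Call $X\subseteq V$ *closed* if, for every edge $e$ and every $v\in e\setminus X$, some $k$-union contains $e\cap X$ and omits $v$.

**Lemma 4.4.**

1. *The sets $\emptyset$ and $V$ are closed, and intersections of closed sets are closed. The least closed superset $\operatorname{cl}(X)$ of $X$ is computable in polynomial time.*
2. *If $X$ is closed and $K$ is a union of components of $G-X$, then $X\cup K$ is closed.*
3. *Along an increasing sequence of closed sets, the intersection with a given edge grows at most $h^*$ times.*

*Proof.* The first sentence of (1) follows from the definition. If a pair $e,v$ violates the definition for $X$, then $v$ belongs to every closed superset of $X$. Adding such vertices repeatedly computes $\operatorname{cl}(X)$. There are only $n^{O(k)}$ unions to inspect.

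For (2), an edge that meets $K$ lies in $X\cup K$. Any other edge has the same intersection with $X\cup K$ as with $X$.

For (3), at each growth step choose a new vertex of the edge, and a $k$-union that contains the previous intersection but omits this vertex. Apply Lemma 4.3. ∎

We now strengthen the bag-maximality of [7] by requiring it for all covers at once. A GHD of width at most $k$ is *saturated* if

$$B_u\cap S\subseteq B_w$$

for all adjacent nodes $u,w$ and every $k$-union $S\supseteq B_w$. A violation allows us to enlarge $B_w$ by a vertex of $B_u$, using $S$ to cover it. Hence a saturated GHD exists whenever $\mathit{ghw}(H)\le k$.

The next lemma is the critical-path identity of [7]. Saturation lets us choose the covers freely.

**Lemma 4.5.** *In a saturated GHD, let $u_0,\dots,u_\ell$ be a tree path and $e\subseteq B_{u_0}$ an edge. For any $k$-unions $S_j\supseteq B_{u_j}$,*

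$$e\cap B_{u_\ell}=e\cap S_1\cap\dots\cap S_\ell.$$

*In particular, every bag is closed.*

*Proof.* A vertex on the left lies in all bags of the path. A vertex on the right lies in $B_{u_0}$, and saturation puts it into each successive bag. For the last assertion, take a path from a bag containing $e$ to the given bag $B_{u_\ell}$. Every $v\in e\setminus B_{u_\ell}$ is omitted by some $S_j\supseteq e\cap B_{u_\ell}$. ∎

### 4.3 Saving Two Edges

Let $\lambda$ be a set of at most $k$ edges and let $\lambda'\subseteq\lambda$. Put $U=\bigcup\lambda$ and $R=\bigcup\lambda'$. For a vertex $v$, define

$$\Gamma(v)=\{y\in U\setminus R:\text{ some path from }v\text{ to }y\text{ has no inner vertex in }U\}.$$

For a set $X$, put $\Gamma(X)=\bigcup_{v\in X}\Gamma(v)$. The map $\Gamma$ is computable from $\lambda$ and $\lambda'$ alone.

We use this notation when $\lambda$ covers a bag $B_u$, the set $C$ is a component of $G-B_u$, and $\lambda'$ consists of the edges of $\lambda$ that meet $C$. In this situation, for any $a\in C$,

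$$U\cap N[C]=R\ \cup\ \Gamma(a)\ \cup\bigcup_{e\in\lambda'}\Gamma(e\cap C). \tag{2}$$

To see this, note that $U\cap C\subseteq R\subseteq N[C]$ and $N(C)\subseteq U$. A path starting in $C$ whose inner vertices avoid $U$ stays in $C$ until its last step. Thus $\Gamma(v)\subseteq N(C)$ for $v\in C$. Conversely, given $y\in(U\setminus R)\cap N[C]$, take a path from $a$ through $C$ to $y$. Then $y\in\Gamma(v)$, where $v$ is the last vertex in $U$ before $y$, or $v=a$ if there is none.

**Lemma 4.6.** *In the situation above, suppose the GHD is saturated. For every $e\in\lambda'$, there is a family $\mathcal S_e$ of at most $t^*$ $k$-unions with*

$$\Gamma(e\cap C)=\bigcup_{S\in\mathcal S_e}\Gamma(e\setminus S).$$

*Here $t^*=O(i(k-2)^c)$ for $k\ge4$, and $t^*=O(c^2(i+c))$ for $k\le3$.*

*Proof.* Take a tree path $u_0,\dots,u_\ell=u$ with $e\subseteq B_{u_0}$. Choose covers $\lambda_1,\dots,\lambda_\ell$ of $B_{u_1},\dots,B_{u_\ell}$ in this order, reusing an earlier cover whenever possible. Call $j$ *fresh* if no earlier cover could be reused, and put $S_j=\bigcup\lambda_j$.

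Since $e$ meets $C$, we have $e\cap C=e\setminus B_u$. By Lemma 4.5, this set is the union of the sets $e\setminus S_j$ over fresh $j$. Choose a minimal set $J$ of fresh indices such that

$$\Gamma(e\cap C)=\bigcup_{j\in J}\Gamma(e\setminus S_j).$$

It remains to bound $|J|$.

By minimality, for each $j\in J$ there are $v_j\in e\setminus S_j$ and $y_j\in\Gamma(v_j)$ such that

$$y_j\notin\Gamma(e\setminus S_h)\qquad\text{for all }h\in J\setminus\{j\}. \tag{3}$$

Let $\pi_j$ be a path from $v_j$ to $y_j$ with no inner vertex in $U$. Its *tail* is $\pi_j-v_j$. The vertices $y_j$ are distinct and lie in $N(C)\subseteq B_u$.

**Claim A.** *For indices $h,j,l\in J$:*

1. *$v_h\in S_j$ if and only if $h\ne j$.*
2. *An edge containing a vertex of $\pi_h-y_h$ meets no tail other than that of $\pi_h$.*
3. *If $h\le j$, then $B_{u_j}$ meets the tail of $\pi_h$.*
4. *If $h\le j\le l$ and an edge $f$ contains $v_h$, then $f\cap B_{u_l}\subseteq B_{u_j}$.*

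*Proof of Claim A.* Item 1 follows from equation (3) and the choice of $v_j$.

For item 2, suppose such an edge meets the tail of $\pi_j$, where $j\ne h$. Follow $\pi_h$ to the edge, cross it, and follow $\pi_j$ to its end. This shows $y_j\in\Gamma(v_h)$, contrary to equation (3).

For items 3 and 4, observe that $v_h\in B_{u_0}\setminus B_{u_h}$. Hence $v_h\notin B_{u_j}$. The path $\pi_h$ meets both $B_{u_0}$ and $B_{u_\ell}$, so it meets $B_{u_j}$, necessarily in its tail.

Finally, let $w$ be a node whose bag contains $f$. The subtree of $v_h$ contains $u_0$ and $w$ but not $u_j$. Thus $u_j$ lies on the path from $w$ to $u_l$, which proves item 4. ⋄

Put $t_{-1}=0$, and for $0\le p\le k-2$ define

$$w_p=4ip^c+i+ck,\qquad t_p=w_p+c+pc^2t_{p-1}.$$

**Claim B.** *Let $\emptyset\ne J'\subseteq J$, and let $F$ be a set of $k-2-p$ edges. Suppose that $F\subseteq\lambda_j$ for all $j\in J'$, and that every edge of $F$ contains some $v_h$ with $h\in J$ and $h<\min J'$. Then $|J'|\le t_p$.*

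*Proof of Claim B.* We use induction on $p$. We may assume $|J'|>w_p$. Let $I$ consist of the first $w_p$ indices in $J'$. Call an edge *old* if it contains some $v_h$ with $h\in J$ and $h\le\max I$. All edges of $F$ are old.

Let $j\in J'\setminus I$. By Claim A(3), the edges of $\lambda_j$ together meet all $w_p$ tails indexed by $I$. By Claim A(2), an old edge meets at most one tail. Hence $\lambda_j$ has an edge that is not old. Call $j$ *exceptional* if $\lambda_j$ has exactly one such edge, and denote that edge by $f_j$.

We first show that fewer than $c$ indices are exceptional. The edge $f_j$ meets at least $w_p-(k-1)\ge2$ of the tails indexed by $I$. By Claim A(2), it meets them only in their endpoints. It therefore contains all but at most $k-1$ of the vertices $y_h$ with $h\in I$. Any $c$ distinct edges of this kind would share at least $w_p-c(k-1)>i$ vertices. So there are fewer than $c$ such edges.

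Moreover, distinct exceptional indices give distinct edges. Indeed, suppose $j<l$ and $f_j=f_l$. Applying Claim A(4) to the old edges of $\lambda_l$ yields

$$B_{u_l}\subseteq B_{u_j}\cup f_l\subseteq S_j.$$

This contradicts the freshness of $l$.

Now let $j\in J'\setminus I$ be non-exceptional. Then $\lambda_j$ has at most $k-2$ old edges, of which at most $p$ lie outside $F$. Put $W=\{v_h:h\in I\}$. By Claim A(1), $|W|=w_p$ and $W\subseteq S_j$. Only old edges meet $W$. No edge of $F$ meets $W$, because $F\subseteq\lambda_h$ and $v_h\notin S_h$ for $h\in I$.

If $p=0$, there is consequently no non-exceptional index, and the claim follows. If $p\ge1$, some $f\in\lambda_j\setminus F$ contains at least $|W|/p$ vertices of $W$. By Lemma 4.2, there are fewer than $pc^2$ possibilities for $f$. For each of them, the indices of $J'\setminus I$ whose covers contain $f$ satisfy the induction hypothesis with $F\cup\{f\}$. Thus

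$$|J'|\le w_p+c+pc^2t_{p-1}=t_p.\qquad\diamond$$

If $J$ is non-empty, apply Claim B with $J'=J$ and $F=\emptyset$. We obtain $|J|\le t^*:=t_{k-2}$. The recurrence gives $t_0=O(i+c)$, $t_1=O(c^2(i+c))$, and $t_p=O(ip^c)$ for $2\le p\le k-2$. ∎

### 4.4 Listing Separators

Guessing the unions in Lemma 4.6 directly would cost $n^{O(t^*)}$. We only need to answer a limited number of questions about them, and this requires less information. The device is modelled on the construction of experts in online learning [3].

**Lemma 4.7.** *Suppose at most $r$ questions of the form "is $A\subseteq S$?" are asked, adaptively, about an unknown $k$-union $S$. There is an answering procedure, taking polynomial time per question, that uses one of at most $(kr+1)^{k(i+1)}c^k$ advice strings. For every $S$ and every deterministic questioner, some advice string makes all answers correct.*

*Proof.* Write $S=f_1\cup\dots\cup f_k$, where each $f_j$ is an edge or empty. The procedure maintains sets $K_1,\dots,K_k$, initially empty. The advice consists of a list of at most $k(i+1)$ pairs $(s,j)$ with $s\le r$ and $j\le k$, and of $k$ numbers $d_j<c$.

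On question number $s$, with set $A$, process the listed pairs $(s,j)$ in order. For each, add to $K_j$ the first vertex of $A\setminus\bigcup_hK_h$. If $K_j$ thereby reaches size $i+1$, replace it by the $d_j$-th edge containing it. There are fewer than $c$ such edges. Finally, answer "yes" exactly when $A\subseteq\bigcup_hK_h$. Advice that requests an impossible step is discarded.

The correct advice maintains $K_j\subseteq f_j$. It lists nothing for a question whose true answer is "no". For a question whose true answer is "yes", it assigns each successive uncovered vertex to an edge $f_j$ containing it. The number $d_j$ selects $f_j$. Each $j$ is listed at most $i+1$ times, since after that $K_j=f_j$. ∎

Call $X$ a *tight $a$–$b$ separator* if $a$ and $b$ lie in different components $K_a,K_b$ of $G-X$ and

$$X=\operatorname{cl}(N(K_a))=\operatorname{cl}(N(K_b)).$$

**Lemma 4.8.** *In time $2^{O(\tau)}n^{O(1)}$, one can compute a family $\Delta$ with the following property. Take any saturated GHD, any bag $B_u$, any component $C$ of $G-B_u$, and vertices $a\in C$ and $b\notin C\cup\operatorname{cl}(N(C))$. Then $\Delta$ contains a tight $a$–$b$ separator $X\subseteq\operatorname{cl}(N(C))$.*

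*Proof.* For all choices of $a$, $b$ and $\lambda'\subseteq\lambda$ with $|\lambda|\le k$, we run the following procedure. Recall that $U=\bigcup\lambda$.

1. Set $X=\emptyset$.
2. While $G-X$ has an $a$–$b$ path, take the lexicographically first shortest such path $\pi$. **Select** a vertex $x\in\pi\cap U$, and replace $X$ by $\operatorname{cl}(X\cup\{x\})$. Abort if no vertex is selected or if $X$ now contains $a$ or $b$.
3. While this makes $X$ smaller, replace $X$ by $\operatorname{cl}(N(K))$, where $K$ is the component of $a$ or of $b$ in $G-X$.
4. Put $X$ into $\Delta$.

Step 3 keeps $X$ closed and separating, and ends with a tight separator. Each round of Step 2 enlarges the intersection of $X$ with an edge of $\lambda$. By Lemma 4.4(3), there are at most $kh^*$ rounds. A shortest path has at most two vertices in any edge, so $|\pi\cap U|\le2k$.

Consider the data in the statement. Let $\lambda$ cover $B_u$, and let $\lambda'$ consist of its edges that meet $C$. The *intended run* always selects the last vertex of $\pi$ in $N[C]$. As $b\notin N[C]$, this vertex belongs to $N(C)\subseteq U$. Hence this run maintains

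$$X\subseteq\operatorname{cl}(N(C))\subseteq B_u,$$

where the second inclusion uses Lemma 4.5. It does not abort, and its output is as required. We give two ways to enumerate a set of runs that includes it.

*First method.* Try every selection. There are at most $(2k)^{kh^*}=2^{O(ik^c)}$ runs.

*Second method.* The intended selection is determined once we know which vertices $y\in\pi\cap U$ lie in $N[C]$. By equation (2) and Lemma 4.6, it suffices to know whether $y\in\Gamma(e\setminus S)$, for each $e\in\lambda'$ and $S\in\mathcal S_e$. This fails exactly when

$$\{v\in e:y\in\Gamma(v)\}\subseteq S.$$

The set on the left is computable without knowing $C$ or $S$. Thus the intended run is a deterministic procedure that asks at most $r=2k^2h^*$ questions about each of at most $kt^*$ unknown unions.

Guess the sizes of the families $\mathcal S_e$, and try all advice strings of Lemma 4.7 for each union. The strings that correctly answer the questions of the intended run reproduce that run. If $i\le k^c$, then $\log r=O(c)$, and the number of runs is $2^{O(ict^*)}$.

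If $i>k^c$, then $\tau=ik^c$ and the first method suffices. Otherwise, the better of the two methods gives the stated bound. ∎

### 4.5 From Separators to a Decomposition

The separators in $\Delta$ need not be adhesions of the saturated GHD. We show that they nevertheless fit together. The argument parallels the treatment of non-crossing minimal separators in [16].

**Lemma 4.9.** *If $\mathit{ghw}(H)\le k$, then $H$ has a GHD of width at most $k$ whose adhesions all belong to $\Delta$.*

*Proof.* Fix a saturated GHD with bags $B_u$. Call $P\subseteq V$ *anchored at $u$* if $N[C]\subseteq P$ for every component $C$ of $G-B_u$ that meets $P$.

Starting from the single bag $V$, we refine a second tree decomposition while maintaining two conditions.

- **(a)** Each bag is closed and anchored at some node of the fixed GHD.
- **(b)** Each adhesion $X$ belongs to $\Delta$. On each side of its tree edge there is a connected set $K$, disjoint from all bags on the other side, with $X=\operatorname{cl}(N(K))$.

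Suppose that a current bag $P$ is not contained in any $B_u$. Choose an anchor $u$ minimizing $|P\setminus B_u|$, and a component $C$ of $G-B_u$ that meets $P$. Then $C\cup\operatorname{cl}(N(C))\subseteq P$.

This inclusion is strict. Otherwise, take $u'$ from Lemma 2.1(3). Its bag meets $C$ and, being closed, contains $\operatorname{cl}(N(C))$. Every component of $G-B_{u'}$ that meets $P$ then lies in $C$. Thus $u'$ is an anchor with $|P\setminus B_{u'}|<|P\setminus B_u|$, a contradiction.

Choose $a\in C$ and $b\in P\setminus(C\cup\operatorname{cl}(N(C)))$. Lemma 4.8 supplies a tight $a$–$b$ separator $X\in\Delta$ with $X\subseteq P\cap B_u$. Replace $P$ by two adjacent bags

$$P_1=P\cap(K_a\cup X),\qquad P_2=P\setminus K_a.$$

Their intersection is $X$, and every edge of $H$ contained in $P$ lies in one of them. Both are closed by Lemma 4.4. A component of $G-B_u$ avoids $X$, so it lies in a single component of $G-X$. It follows that both new bags are anchored at $u$.

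Consider a former neighbour of $P$, with adhesion $X'$. By (b), $X'=\operatorname{cl}(N(K))$ for a connected set $K$ disjoint from $P$. Since $K$ avoids $X$, the set $N(K)$ lies in $K_a\cup X$ or in $V\setminus K_a$. These two sets are closed, so $X'$ lies in $P_1$ or in $P_2$. Attach the neighbour to a new bag containing $X'$.

The result is a tree decomposition. The old tree edges keep their adhesions and the vertex sets of their two sides. For the new tree edge, $K_a$ and $K_b$ witness (b), because they avoid $X$ and meet $P_1$ and $P_2$, respectively.

Each step replaces a bag by two smaller bags, so the process terminates. At the end, every bag lies in some $B_u$ and hence has a cover. ∎

The last ingredient is dynamic programming over components, which goes back to [2] and is used for candidate bags in [9]. We include a proof of the form we need.

**Lemma 4.10.** *Given a family $\mathcal B$ of vertex sets, one can, in time polynomial in $n+|\mathcal B|$, either find a tree decomposition whose bags are subsets of members of $\mathcal B$, or conclude that no tree decomposition has all its bags in $\mathcal B$.*

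*Proof.* Consider the components of $G$ and of the graphs $G-B$ for $B\in\mathcal B$, in order of increasing size. Mark such a component $C$ if some $B\in\mathcal B$ contains $N(C)$, meets $C$, and leaves only marked components of $G-B$ inside $C$.

A marked component $C$ yields a decomposition of $G[N[C]]$. Its root bag is $B\cap N[C]$, and the decompositions for the components of $C\setminus B$ are attached below it. If all components of $G$ are marked, we obtain a tree decomposition of $G$. By Lemma 2.1(2), it is also one of $H$.

Conversely, suppose a tree decomposition has all its bags in $\mathcal B$. Lemma 2.1(3) and induction on size show that every component of every $G-B_u$ is marked. Any bag meeting a component of $G$ then causes that component to be marked. ∎

*Proof of Theorem 4.1.* Compute $\Delta$. Let $\mathcal B$ consist of all unions of at most $k$ sets of the form $e$ or $e\cap X$, where $e\in E$ and $X\in\Delta$. This family has size $2^{O(\tau)}n^{O(1)}$, and each member comes with a cover. Any decomposition found by Lemma 4.10 therefore gives a GHD of width at most $k$.

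Conversely, suppose $\mathit{ghw}(H)\le k$. Take the GHD from Lemma 4.9 and a bag $P$ with cover $\lambda$. If $e\in\lambda$ is not contained in $P$, then $e\cap P=e\cap X$, where $X$ is the first adhesion on a path from $P$ to a bag containing $e$. Hence

$$P=\bigcup_{e\in\lambda}(e\cap P)\in\mathcal B,$$

and Lemma 4.10 finds a decomposition. ∎

Together, the bounds locate the threshold for polynomial time when $i$ grows slowly.

**Corollary 4.11.** *Let $k\ge4$, and suppose that $\kappa c(n)^2\le i(n)\le(\log n)^{o(1)}$ for large $n$.*

1. *If $c(n)\le(1-\varepsilon)\log_{k-2}\log n$ for some $\varepsilon>0$ and all large $n$, then Check(GHD, $k$) is solvable in polynomial time on $\mathcal H(c,i)$.*
2. *If $c(n)\ge\log_{k-2}\log n$ for all large $n$, then it is not, assuming ETH.*

*Proof.* In the first case, $\tau\le(\log n)^{1-\varepsilon+o(1)}$, and Theorem 4.1 applies. In the second, $i(n)\to\infty$ and $(k-2)^{c(n)}\ge\log n$, so Corollary 3.5 applies. ∎

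## 5 Conclusion and Future Work

Under ETH, the doubly exponential dependence on $c$ in the algorithm of [7] is necessary for every $k\ge4$. Allowing factors polynomial in $c$ and $i$ in the exponent, its base can be reduced from $k$ to $k-2$ and no further. For widths two and three, an exponent polynomial in $c$ and $i$ suffices.

Three questions remain.

1. The exponent $i^2c(k-2)^c$ exceeds our lower bound by a factor $ic$. Can Check(GHD, $k$) be solved in time $2^{O(i(k-2)^c)}n^{O(1)}$ for $k\ge4$?
2. Our reduction needs $i\ge\kappa c^2$. What is the optimal dependence on $c$ for smaller $i$, for instance $i=c$?
3. Both bounds concern integral covers. What is the corresponding dependence on $c$ for fractional hypertree width?
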